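# Generic linear convergence of Householder gradient methods on two classes of connected even-uniform hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Chang, Ge and Sheng introduced Householder gradient methods for the compact Laplacian tensor of a $k$-uniform hypergraph and showed that all accumulation points are Z-eigenvectors. For even $k\ge4$ and edge weights outside an algebraic hypersurface, we prove that the iterates converge R-linearly from every initial point and reach tolerance $\epsilon$ in $O(\log(1/\epsilon))$ iterations. This holds for every connected hypergraph when $k-1$ is a prime power, which includes $k=4,6,\dots,14$. For arbitrary even $k\ge 4$, it holds under a combinatorial condition satisfied by almost all hypergraphs. The main step is to show that, for these hypergraphs and weights, every Z-eigenvector is nondegenerate. An example shows that exceptional weights do occur.

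**Keywords** Householder transform · Laplacian tensor · Nondegenerate Z-eigenvector · Linear convergence · Generic weights

## 1 Introduction

Spectral partitioning divides a set of objects by means of an eigenvector. When the affinities involve more than two objects, they are recorded by a weighted hypergraph and the eigenvector belongs to a tensor. Chen et al. [5] expressed the Fiedler vector of an even-uniform hypergraph through the smallest Z-eigenpair of its compact Laplacian tensor. For this problem, Zhang et al. [19] combined a Householder update with modified conjugate gradient (CG) directions. Their main result [19, Theorem 4] says that the gradients tend to zero, so that accumulation points are Z-eigenvectors. It gives neither convergence of the iterates nor a rate.

Related methods have been analyzed in several works. Xu et al. [18] proved subsequential convergence of a feasible CG method. Chen et al. [4] and Chang et al. [3] obtained convergence of the iterates for Cayley transform methods, and Kileel and Pereira [13] did so for the shifted power method. The last three works use the Łojasiewicz inequality, which yields a linear rate when its exponent is $1/2$. General estimates of the exponent, such as that of D'Acunto and Kurdyka [7], yield only sublinear rates.

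The closest results concern generic tensors. Hu and Li [12] proved R-linear convergence of the higher-order power method for almost all tensors. Hu [11] proved that all Z-eigenvectors of a generic symmetric tensor are nondegenerate, which gives the exponent $1/2$. However, the Laplacian tensors of a fixed hypergraph form a null set, so these theorems say nothing about them. The difficulty of verifying generic properties within a structured family is pointed out in [13]. For graph Laplacian matrices, Poignard et al. [17] proved that generic weights on the existing edges give a simple spectrum.

In this paper, we prove such a structural result for Laplacian tensors of even order $k\ge4$ (Theorem 1). It covers all connected hypergraphs if $k-1$ is a prime power, and almost all hypergraphs for each remaining $k$. Only the weights of existing edges vary, and there may be fewer edges than vertices. For these hypergraphs and generic weights, we strengthen [19, Theorem 4] to linear convergence, with a logarithmic iteration bound that is uniform in the initial point (Theorem 2). The method of [19] needs no modification, and the order $k=4$ used in its experiments is covered.

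The proof lets the weights tend to zero at different speeds, an idea used for matrices in [17]. In our setting, the tensor then splits into small explicit blocks. We treat these by a $p$-adic integrality argument of the kind introduced by Gleason in polynomial dynamics and developed for prime power degrees by Epstein [9]. For general $k$, we also use parametric transversality, which Curtef et al. [6] applied to generalized Rayleigh quotients. The passage from a gradient inequality to convergence rates is standard [1, 2].

Section 2 fixes the notation and the two classes of hypergraphs. Section 3 recalls the algorithm and derives descent estimates. Nondegeneracy is proved in Sect. 4 and the convergence theorem in Sect. 5. Section 6 discusses integer weights, and Sect. 7 gives concluding remarks.

## 2 Some preliminaries

Throughout, $k\ge4$ is even and $q=k-1$. Let $G=(V,E)$ be a $k$-uniform hypergraph with $n$ vertices, $m$ edges and no isolated vertex. For positive weights $\mathbf w=(w_e)_{e\in E}$, put

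$$d_i=\sum_{e\ni i}w_e,\qquad \boldsymbol\delta=(d_i^{1/k})_{i\in V},\qquad D=\operatorname{diag}(\boldsymbol\delta),\qquad \phi_e(\mathbf z)=\sum_{i\in e}\Big(z_i-\frac1k\sum_{j\in e}z_j\Big)^k .$$

The normalized Laplacian tensor [5] is the symmetric tensor $\widetilde{\mathcal L}$ determined by

$$\widetilde{\mathcal L}\mathbf x^k=\tau\sum_{e\in E}w_e\phi_e(D^{-1}\mathbf x),\qquad \tau=\frac{k^k}{(k-1)^k+k-1}.$$

Thus $\widetilde{\mathcal L}\mathbf x^{k-1}=\tau\Phi_{\mathbf w}(\mathbf x)$, where

$$\Phi_{\mathbf w}(\mathbf x)=D^{-1}F_{\mathbf w}(D^{-1}\mathbf x),\qquad F_{\mathbf w}(\mathbf z)=\frac1k\sum_{e\in E}w_e\nabla\phi_e(\mathbf z).\tag{1}$$

Adding a multiple of the all-ones vector $\mathbf 1$ to $\mathbf z$ does not change $\phi_e$. Hence $\mathbf 1^TF_{\mathbf w}\equiv0$ and $\boldsymbol\delta^T\Phi_{\mathbf w}\equiv0$.

Let the columns of $Q\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\boldsymbol\delta^\perp$. The compact Laplacian tensor is given by $\mathcal L_C\mathbf y^k=\widetilde{\mathcal L}(Q\mathbf y)^k$. The problem studied in [5, 19] is to minimize $f(\mathbf y)=\mathcal L_C\mathbf y^k/\|\mathbf y\|^k$ on the unit sphere $\mathbb S^{n-2}$. On the sphere, the gradient satisfies

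$$\mathbf g(\mathbf y)=k\big(\mathcal L_C\mathbf y^{k-1}-f(\mathbf y)\mathbf y\big),\qquad \mathbf y^T\mathbf g(\mathbf y)=0.\tag{2}$$

We always have $f\ge0$. If $G$ is connected, then $f>0$, because the real zeros of $\widetilde{\mathcal L}\mathbf x^k$ are the multiples of $\boldsymbol\delta$.

**Definition 1** A point $\mathbf y\in\mathbb S^{n-2}$ with $\mathbf g(\mathbf y)=\mathbf 0$ is a Z-eigenvector of $\mathcal L_C$ with Z-eigenvalue $\lambda=f(\mathbf y)$. It is *nondegenerate* if the Riemannian Hessian of $f$ at $\mathbf y$ is nonsingular. This Hessian is the restriction to $\mathbf y^\perp$ of the quadratic form $k(q\mathcal L_C\mathbf y^{k-2}-\lambda I)$; see [11].

**Definition 2** A connected $k$-uniform hypergraph is *admissible* if at least one of the following holds.

- **(A1)** $k-1$ is a prime power.
- **(A2)** There is a set $V_0$ of $2k+2$ vertices all of whose $k$-subsets are edges. The remaining vertices can be ordered so that each lies in an edge whose other vertices are in $V_0$ or come earlier.

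Condition (A1) places no restriction on the edges. Condition (A2) holds for almost all hypergraphs, as the case $\pi=1/2$ of the next statement shows.

**Proposition 1** *Fix $k$ and $\pi\in(0,1]$. If each $k$-subset of $V$ is an edge independently with probability $\pi$, then $G$ is connected and satisfies (A2) with probability tending to one as $n\to\infty$.*

*Proof* Fix $\lfloor n/(2k+2)\rfloor$ disjoint sets of size $2k+2$ and expose the edges inside them. With probability tending to one, one of these sets, $V_0$, is complete. Fix $S,S'\subset V_0$ of sizes $k-1$ and $k-2$.

The set $W=\{v\notin V_0:S\cup\{v\}\in E\}$ has at least $\pi n/2$ elements with probability tending to one. Given this, with probability at least $1-n(1-\pi)^{\pi n/2}$, every $u\notin V_0\cup W$ lies in an edge $S'\cup\{u,v\}$ with $v\in W$. Listing $W$ first gives the required order, and connectivity follows. □

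## 3 Constraint preserving algorithm and its descent properties

In this section, we recall the method of [19] and estimate the progress made in one step. Write $\lambda_c=f(\mathbf y_c)$ and $\mathbf g_c=\mathbf g(\mathbf y_c)\neq\mathbf 0$. For fixed constants $0<\eta\le1\le U$, the direction $\mathbf p_c$ satisfies

$$\mathbf g_c^T\mathbf p_c\le-\eta\|\mathbf g_c\|^2,\qquad \|\mathbf p_c\|\le U\|\mathbf g_c\|.\tag{3}$$

The Householder path is

$$\mathbf y_{c+1}(\alpha)=2\frac{\mathbf v^T\mathbf y_c}{\mathbf v^T\mathbf v}\mathbf v-\mathbf y_c,\qquad \mathbf v=\mathbf y_c+\alpha\mathbf p_c .\tag{4}$$

Here $\mathbf v\ne\mathbf 0$ for $\alpha>0$, since $\mathbf g_c^T\mathbf v<0$. The Armijo and curvature conditions are

$$f(\mathbf y_{c+1}(\alpha))\le\lambda_c+\rho\alpha\,\mathbf g_c^T\mathbf p_c,\tag{5}$$

$$\mathbf g(\mathbf y_{c+1}(\alpha))^T\mathbf p_c\ge\bar\sigma\,\mathbf g_c^T\mathbf p_c.\tag{6}$$

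**Algorithm 1** Householder gradient method.

- **Step 0.** Fix $\rho\in(0,2)$, $\bar\sigma,\gamma\in(0,1)$, $\bar\alpha>0$ and $\mathbf y_1\in\mathbb S^{n-2}$. Set $c=1$.
- **Step 1.** Stop if $\mathbf g_c=\mathbf 0$. Otherwise take $\mathbf p_c$ satisfying (3).
- **Step 2.** Take $\alpha_c$ by either rule: (W) any positive number satisfying (5) and (6), or (B) the largest of $\bar\alpha,\gamma\bar\alpha,\gamma^2\bar\alpha,\dots$ satisfying (5).
- **Step 3.** Set $\mathbf y_{c+1}=\mathbf y_{c+1}(\alpha_c)$, increase $c$ by one and return to Step 1.

**Remark 1** The method of [19], with $-\mathbf g_c$ or any of its modified CG directions, is an instance of rule (W). Indeed, (3) consists of conditions (12) and (20) there. We also allow rule (B), which can always be carried out. The tolerance test is omitted in order to study the whole sequence.

**Lemma 1** *There are $a_1,a_2>0$, depending only on $\mathcal L_C$ and the parameters, such that*

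$$\lambda_c-\lambda_{c+1}\ge a_1\|\mathbf g_c\|^2,\qquad \lambda_c-\lambda_{c+1}\ge a_2\|\mathbf g_c\|\,\|\mathbf y_{c+1}-\mathbf y_c\|.\tag{7}$$

*Proof* Let $M>0$ bound $f$ and $\|\mathbf g\|$ on the sphere. Near the sphere, $f$ agrees with a smooth compactly supported function. Let $L>0$ be a Lipschitz constant for the gradient of that function.

By (4), $\|\mathbf y_{c+1}(\alpha)-\mathbf y_c\|$ is twice the distance from $\mathbf y_c$ to the line $\mathbb R\mathbf v$. Therefore

$$\|\mathbf y_{c+1}(\alpha)-\mathbf y_c\|\le2\alpha\|\mathbf p_c\|\le2\alpha U\|\mathbf g_c\|.\tag{8}$$

Under rule (W),

$$(1-\bar\sigma)\eta\|\mathbf g_c\|^2\le(\mathbf g_{c+1}-\mathbf g_c)^T\mathbf p_c\le2L\alpha_cU^2\|\mathbf g_c\|^2,$$

so $\alpha_c\ge(1-\bar\sigma)\eta/(2LU^2)$.

For rule (B), let $0<\alpha\le\hat\alpha:=(2-\rho)/(4UM+2LU^2/\eta)$. Then $\|\mathbf v\|\ge1/2$, and

$$\frac{\mathbf v^T\mathbf y_c}{\mathbf v^T\mathbf v}=1-\alpha\frac{\mathbf v^T\mathbf p_c}{\mathbf v^T\mathbf v}\ge1-2\alpha UM.$$

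Taylor's inequality, (2), (3) and (8) give

$$f(\mathbf y_{c+1}(\alpha))-\lambda_c\le2\alpha(1-2\alpha UM)\mathbf g_c^T\mathbf p_c+2L\alpha^2\|\mathbf p_c\|^2\le\rho\alpha\,\mathbf g_c^T\mathbf p_c .$$

Thus backtracking terminates with $\alpha_c\ge\min\{\bar\alpha,\gamma\hat\alpha\}$.

In both cases, $\alpha_c$ has a uniform lower bound $\alpha_{\min}>0$. Now (3), (5) and (8) give (7) with $a_1=\rho\eta\alpha_{\min}$ and $a_2=\rho\eta/(2U)$. □

## 4 Nondegeneracy of Z-eigenvectors for generic weights

In this section, we allow complex weights in the connected open set

$$\Omega=\{\mathbf w\in\mathbb C^m:\operatorname{Re}w_e>0\text{ for all }e\}.$$

With principal $k$th roots, $\boldsymbol\delta$ and $\Phi_{\mathbf w}$ are holomorphic in $\mathbf w$. Also $\boldsymbol\delta^T\boldsymbol\delta\ne0$, since each $\delta_i^2$ has positive real part. Transposes involve no conjugation.

**Definition 3** A homogeneous polynomial map $\Phi:\mathbb C^n\to\mathbb C^n$ of degree $q$ is *simple* if $\Phi'(\mathbf x)-I$ is invertible whenever $\Phi(\mathbf x)=\mathbf x$. A pair $(\Phi,\mathbf u)$ with $\mathbf u^T\Phi\equiv0$ is *regular* if $\Phi$ is simple and the equations $\Phi(\mathbf x)=\mathbf 0$, $\mathbf u^T\mathbf x=0$ force $\mathbf x=\mathbf 0$.

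The next two lemmas explain the use of these notions.

**Lemma 2** *If $\mathbf w$ is positive and $\Phi_{\mathbf w}$ is simple, then every Z-eigenvector $\mathbf y$ of $\mathcal L_C$ with Z-eigenvalue $\lambda>0$ is nondegenerate.*

*Proof* Put $\mathbf x=Q\mathbf y$. Since $\widetilde{\mathcal L}\mathbf x^{k-1}\perp\boldsymbol\delta$, we have $\widetilde{\mathcal L}\mathbf x^{k-1}=\lambda\mathbf x$. Hence $\hat{\mathbf x}=(\tau/\lambda)^{1/(k-2)}\mathbf x$ is a fixed point of $\Phi_{\mathbf w}$, and

$$q\widetilde{\mathcal L}\mathbf x^{k-2}-\lambda I=\lambda\big(\Phi_{\mathbf w}'(\hat{\mathbf x})-I\big)$$

is invertible. This symmetric matrix has $\boldsymbol\delta$ and $\mathbf x$ as eigenvectors. Its restriction to $\{\boldsymbol\delta,\mathbf x\}^\perp=Q(\mathbf y^\perp)$ is therefore nonsingular. □

**Lemma 3** *Let $(\Phi_0,\mathbf u_0)$ be regular. If $(\Phi,\mathbf u)$ is sufficiently close to it coefficientwise and $\mathbf u^T\Phi\equiv0$, then $\Phi$ is simple.*

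*Proof* Otherwise there are such pairs $(\Phi_j,\mathbf u_j)\to(\Phi_0,\mathbf u_0)$ and fixed points $\mathbf x_j$ of $\Phi_j$ with $\det(\Phi_j'(\mathbf x_j)-I)=0$. A bounded subsequence of $\{\mathbf x_j\}$ would contradict the simplicity of $\Phi_0$. Thus $\|\mathbf x_j\|\to\infty$.

The unit vectors $\hat{\mathbf x}_j=\mathbf x_j/\|\mathbf x_j\|$ satisfy $\Phi_j(\hat{\mathbf x}_j)=\|\mathbf x_j\|^{1-q}\hat{\mathbf x}_j$ and $\mathbf u_j^T\hat{\mathbf x}_j=0$. Any of their accumulation points contradicts regularity. □

We now study the blocks into which the tensor will split. Let $1\le s\le k$. Extend $\mathbf x\in\mathbb C^s$ by $x_{s+1}=\dots=x_k=0$, and set

$$t_i=x_i-\frac1k\sum_{j=1}^kx_j,\qquad \psi_s(\mathbf x)=\sum_{i=1}^kt_i^k,\qquad \nu=\frac1k\sum_{i=1}^kt_i^q .$$

The map $\Psi_s=\frac1k\nabla\psi_s$ has components $t_i^q-\nu$ for $i\le s$.

**Lemma 4** *Suppose that $s=1$, or that $q$ is a prime power. If $s<k$, then $\Psi_s$ is simple and vanishes only at $\mathbf 0$. If $s=k$, then $(\Psi_k,\mathbf 1)$ is regular.*

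*Proof* We have $\Psi_1(x)=x^q/\tau$, whose derivative at a fixed point is $0$ or $q$. This settles $s=1$.

Let $s\ge2$, let $q$ be a power of the prime $p$, and put $r=k-s<q$. The $p$-adic absolute value of $\mathbb Q$ extends to a non-Archimedean absolute value $|\cdot|_p$ on $\mathbb C$ [14, Chapter XII]. Note that $|k|_p=1$. Since $(X-1)^q=X^q-1$ in the residue field,

$$|\xi|_p\le1\ \text{ and }\ |\xi^q-1|_p<1\quad\Longrightarrow\quad|\xi-1|_p<1.\tag{9}$$

Put $\beta=|r|_p$ if $r>0$ and $\beta=1$ if $r=0$. Because $r<q$, we have $|q|_p<\beta\le1$.

Consider a solution of $\Psi_s(\mathbf x)=\chi\mathbf x$ with $\chi\in\{0,1\}$. If $r=0$, assume also that $\mathbf 1^T\mathbf x=0$, which is automatic for $\chi=1$. Let $R=\max_i|t_i|_p$. Then $|x_i|_p\le R$, since $x_i=t_i-t_k$ for $r>0$ and $x_i=t_i$ for $r=0$.

The $k$ numbers $t_i^q-\nu$ sum to zero. The first $s$ equal $\chi x_i$, and the last $r$ are equal to one another. Consequently,

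$$|t_i^q-\nu|_p\le\chi R/\beta,\qquad i=1,\dots,k.\tag{10}$$

We claim that $R^q\le\chi R/\beta$. If not, then $R>0$. Choose $l$ with $|t_l|_p=R$. By (10), $|(t_i/t_l)^q-1|_p<1$ for all $i$. By (9) and $\sum_it_i=0$,

$$1=|k|_p=\Big|\sum_{i=1}^k(1-t_i/t_l)\Big|_p<1,$$

a contradiction.

For $\chi=0$, the claim gives $R=0$ and hence $\mathbf x=\mathbf 0$. For $\chi=1$, it gives $|q|_pR^{q-1}\le|q|_p/\beta<1$. Now

$$\Psi_s'(\mathbf x)=qB^T\operatorname{diag}(t_i^{q-1})B,$$

where $B$ consists of the first $s$ columns of $I-\mathbf 1\mathbf 1^T/k$. The entries of $B$ have $p$-adic absolute value at most one, so those of $\Psi_s'(\mathbf x)$ have absolute value less than one. Therefore $|\det(\Psi_s'(\mathbf x)-I)|_p=1$, and $\Psi_s$ is simple. □

When $q$ is not a prime power, a complete hypergraph takes the place of the block $\Psi_k$. Call a function of the edges *additive* if it has the form $e\mapsto\sum_{i\in e}b_i$.

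**Lemma 5** *Let $G$ be complete on $2k+2$ vertices. Suppose that $\mathbf z,\mathbf h\in\mathbb C^{2k+2}$, that $\mathbf z$ is nonconstant, and that $e\mapsto\mathbf h^T\nabla\phi_e(\mathbf z)$ is additive.*

1. *If $\mathbf z$ is constant on a set $A$ of $k+2$ vertices, then $\mathbf h$ is constant on $A$.*
2. *If there is no such set, then $\mathbf h$ is constant.*

*Proof* (1) Write $\mathbf h^T\nabla\phi_e(\mathbf z)=\sum_{i\in e}b_i$. The left side vanishes for all $e\subset A$, so $b_i=0$ on $A$. Let $z_A$ be the value of $\mathbf z$ on $A$, and choose $v$ with $z_v\ne z_A$. For $S\subset A$ with $|S|=k-1$, the edge $S\cup\{v\}$ gives

$$\frac k\tau(z_v-z_A)^{k-1}\Big(h_v-\frac1{k-1}\sum_{i\in S}h_i\Big)=b_v .$$

Thus $\sum_{i\in S}h_i$ does not depend on $S$, and $\mathbf h$ is constant on $A$.

(2) Join $u$ and $v$ whenever $z_u\ne z_v$. This graph has minimum degree at least $k+1$, half its number of vertices. By Dirac's theorem [8] it has a Hamiltonian cycle, which is the union of two perfect matchings. Let $\{u_j,v_j\}$, $1\le j\le k+1$, be either matching.

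For a set $J$ of $k$ indices, consider the $2^k$ edges containing one vertex from each pair indexed by $J$. Give each edge the sign $(-1)^l$, where $l$ is the number of vertices $v_j$ it contains. In the signed sum of the polynomials $\phi_e$, all monomials that omit a pair cancel. Hence, identically in $\mathbf z$,

$$\sum_e\pm\,\phi_e(\mathbf z)=C_k\prod_{j\in J}(z_{u_j}-z_{v_j}),\qquad C_k=k!\,(k-1)(-1/k)^{k-1}\ne0 .$$

The same signed sum annihilates additive functions. Differentiating in the direction $\mathbf h$ gives

$$\sum_{j\in J}\frac{h_{u_j}-h_{v_j}}{z_{u_j}-z_{v_j}}=0 .$$

This holds for every $k$-subset $J$ of the $k+1$ indices, so every quotient is zero. Applying this to both matchings shows that $\mathbf h$ is constant along the cycle. □

**Lemma 6** *If $G$ is complete on $2k+2$ vertices, then $(\Phi_{\mathbf w},\boldsymbol\delta)$ is regular for some $\mathbf w\in\Omega$.*

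*Proof* Let $H=\{\mathbf z\in\mathbb C^{2k+2}:\mathbf 1^T\mathbf z=0\}$. For $\chi\in\{0,1\}$, define

$$T_\chi(\mathbf z,\mathbf w)=F_{\mathbf w}(\mathbf z)-\chi D^2\Big(\mathbf z-\frac{\mathbf 1^TD^2\mathbf z}{\mathbf 1^TD^2\mathbf 1}\mathbf 1\Big).$$

This expression is unchanged by adding constants to $\mathbf z$, and we regard it as a map $H\times\Omega\to H$. Its second term depends on $\mathbf w$ only through the degrees, so the derivative of that term with respect to $w_e$ is additive in $e$. Thus Lemma 5 applies whenever $\mathbf z\in H\setminus\{\mathbf 0\}$ and $\mathbf h^T\partial_{\mathbf w}T_\chi=\mathbf 0$.

For $|A|=k+2$, the nonzero vectors of $H$ that are constant on $A$ form a complex manifold $X_A$ of dimension $k$. By Lemma 5(1), $\partial_{\mathbf w}T_\chi$ has rank at least $k+1$ on $X_A\times\Omega$. The zeros of $T_\chi$ in this product are therefore covered by countably many complex manifolds of dimension $k+m-(k+1)=m-1$. Their projection to $\Omega$ has measure zero.

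On the open set of vectors without $k+2$ equal coordinates, Lemma 5(2) shows that $\partial_{\mathbf w}T_\chi$ maps onto $H$. By the parametric transversality theorem [10], $\mathbf 0$ is a regular value of $T_\chi(\cdot,\mathbf w)$ on this set for almost all $\mathbf w$.

We may thus fix $\mathbf w$ so that, for both values of $\chi$, the derivative $\partial_{\mathbf z}T_\chi:H\to H$ is invertible at every zero $\mathbf z\ne\mathbf 0$ of $T_\chi(\cdot,\mathbf w)$.

For $\chi=0$, Euler's identity would put such a zero in the kernel of the derivative. Hence $F_{\mathbf w}$ vanishes only on constant vectors, and $\Phi_{\mathbf w}$ only on $\mathbb C\boldsymbol\delta$. Since $\boldsymbol\delta^T\boldsymbol\delta\ne0$, the second requirement of regularity holds.

Finally, let $\Phi_{\mathbf w}(\mathbf x)=\mathbf x\ne\mathbf 0$ and $\mathbf z=D^{-1}\mathbf x$. Then $\mathbf 1^TD^2\mathbf z=0$, so $\mathbf z$ is nonconstant and $T_1(\mathbf z,\mathbf w)=\mathbf 0$. If $F_{\mathbf w}'(\mathbf z)\mathbf h=D^2\mathbf h$, then $\mathbf 1^TD^2\mathbf h=0$ and $(\partial_{\mathbf z}T_1)\mathbf h=\mathbf 0$. The second equation makes $\mathbf h$ constant, and the first then makes it zero. Thus

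$$\Phi_{\mathbf w}'(\mathbf x)-I=D^{-1}\big(F_{\mathbf w}'(\mathbf z)-D^2\big)D^{-1}$$

is invertible. At $\mathbf x=\mathbf 0$, this matrix is $-I$. □

With Lemmas 2–6, we can treat all admissible hypergraphs.

**Theorem 1** *Let $k\ge4$ be even, and suppose that every connected component of $G$ is admissible. There is a nonzero polynomial $P_G\in\mathbb Z[\mathbf w]$ with the following property: for all positive weights with $P_G(\mathbf w)\ne0$, every Z-eigenvector of $\mathcal L_C$ with positive Z-eigenvalue is nondegenerate. If $G$ is connected, this includes all Z-eigenvectors.*

*Proof* By Lemma 2, it suffices to prove that $\Phi_{\mathbf w}$ is simple. This map is the direct sum of the maps of the components, and a direct sum of simple maps is simple. We may therefore assume that $G$ is connected.

*Step 1: a regular limit.* Choose a subhypergraph $G_0=(V_0,E_0)$ and weights $\mathbf w^0$ on it whose pair $(\Phi_{\mathbf w^0},\boldsymbol\delta^0)$ is regular. Under (A1), take one edge of weight one and use Lemma 4. Under (A2), take the complete hypergraph on $V_0$ and use Lemma 6.

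List the remaining edges as $e_1,\dots,e_l$, and put

$$N_j=e_j\setminus(V_0\cup e_1\cup\dots\cup e_{j-1}),\qquad s_j=|N_j|.$$

Under (A1), connectivity allows an order with all $s_j<k$. Under (A2), there is an order with all $s_j\le1$. The sets $V_0,N_1,\dots,N_l$ are disjoint and cover $V$.

Keep the weights on $G_0$, give $e_j$ the weight $\varepsilon^j$, and let $\varepsilon\downarrow0$. For $i\in V_0$, the degree $d_i$ tends to its nonzero value in $G_0$. For $i\in N_j$, we have $d_i/\varepsilon^j\to1$. Hence

$$\frac{\varepsilon^{j/k}}{\delta_i}\longrightarrow\begin{cases}1,&i\in N_j,\\0,&i\in e_j\setminus N_j.\end{cases}$$

By homogeneity, $\varepsilon^j\phi_{e_j}(D^{-1}\mathbf x)\to\psi_{s_j}(\mathbf x_{N_j})$ coefficientwise, where $\psi_0=0$. It follows that

$$(\Phi_{\mathbf w},\boldsymbol\delta)\longrightarrow\Big(\Phi_{\mathbf w^0}\oplus\bigoplus_{j:\,s_j>0}\Psi_{s_j},\ (\boldsymbol\delta^0,\mathbf 0)\Big).$$

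The limit is regular by Lemma 4. By Lemma 3 and continuity in $\mathbf w$, the map $\Phi_{\mathbf w}$ is simple on a nonempty open set $\Omega'\subset\Omega$.

*Step 2: generic weights.* A map $\Phi$ fails to be simple exactly when the system $\Phi(\mathbf x)=\mathbf x$, $\det(\Phi'(\mathbf x)-I)=0$ has a complex solution. By quantifier elimination for algebraically closed fields [16, Section 3.2], there are finitely many integer polynomials $R_j$ in the coefficients of $\Phi$ such that simplicity depends only on which $R_j$ vanish.

Let $\Theta$ be the product of those holomorphic functions $\mathbf w\mapsto R_j(\Phi_{\mathbf w})$ that are not identically zero on $\Omega$. As $\Omega$ is connected, $\Theta$ does not vanish identically on $\Omega'$. The same $R_j$ vanish at all points of $\{\Theta\ne0\}$, so $\Phi_{\mathbf w}$ is simple at all these points.

Finally, $\Theta$ is a polynomial over $\mathbb Q$ in the $w_e$ and the $1/\delta_i$. Since $\delta_i^k=d_i$, it is a nonzero algebraic element over $\mathbb Q(\mathbf w)$. Clearing denominators in its minimal polynomial gives

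$$A_N\Theta^N+\dots+A_1\Theta+A_0=0,\qquad A_j\in\mathbb Z[\mathbf w],\quad A_0\ne0 .$$

Thus $A_0(\mathbf w)\ne0$ implies $\Theta(\mathbf w)\ne0$, and we take $P_G=A_0$. □

**Remark 2** The condition $P_G(\mathbf w)\ne0$ holds on an open dense set of weights. It holds with probability one if the weights have a joint density, and it holds whenever they are algebraically independent over $\mathbb Q$.

## 5 Convergence analysis

In this section, $\{\mathbf y_c\}$ is an infinite sequence generated by Algorithm 1, since a finite run ends at a Z-eigenvector. By (7), $\lambda_c$ decreases strictly to some $\lambda^*\ge0$, and $\mathbf g_c\to\mathbf 0$. Put $\Delta_c=\lambda_c-\lambda^*>0$.

We first record the standard Łojasiewicz argument [1, 2]. It needs neither admissibility nor generic weights.

**Lemma 7** *The sequence converges to a Z-eigenvector $\mathbf y^*$ with Z-eigenvalue $\lambda^*$. Suppose that $\kappa>0$ and $\theta\in[\frac12,1)$ satisfy*

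$$\|\mathbf g_c\|^2\ge\kappa\Delta_c^{2\theta}\quad\text{for all large }c.\tag{11}$$

*Then $\|\mathbf y_c-\mathbf y^*\|=O(\Delta_c^{1-\theta})$. If $\theta=\frac12$, then $\Delta_{c+1}\le(1-a_1\kappa)\Delta_c$ for large $c$. If $\theta>\frac12$, then $\Delta_c=O(c^{-1/(2\theta-1)})$.*

*Proof* The function $f$ is analytic on the sphere. By the Łojasiewicz inequality [15], each point of the compact set $\{f=\lambda^*\}$ has a neighborhood on which $\|\mathbf g\|^2\ge\kappa|f-\lambda^*|^{2\theta}$ for some $\kappa>0$ and $\theta\in[\frac12,1)$. A finite cover shows that (11) holds for at least one pair $(\kappa,\theta)$.

For any such pair and large $c$, (7) and the concavity of $t^{1-\theta}$ give

$$\|\mathbf y_{c+1}-\mathbf y_c\|\le\frac{\Delta_c-\Delta_{c+1}}{a_2\sqrt\kappa\,\Delta_c^\theta}\le\frac{\Delta_c^{1-\theta}-\Delta_{c+1}^{1-\theta}}{a_2\sqrt\kappa\,(1-\theta)}.$$

Summation proves convergence and the distance estimate, and $\mathbf g(\mathbf y^*)=\mathbf 0$ by continuity.

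We also have $\Delta_c-\Delta_{c+1}\ge a_1\kappa\Delta_c^{2\theta}$, which settles $\theta=\frac12$. For $\theta>\frac12$, the convexity of $t^{1-2\theta}$ gives $\Delta_{c+1}^{1-2\theta}-\Delta_c^{1-2\theta}\ge(2\theta-1)a_1\kappa$. Summing once more completes the proof. □

Theorem 1 now allows us to specify the exponent, which gives our main result.

**Theorem 2** *Let $k\ge4$ be even, let every connected component of $G$ be admissible, and let the positive weights satisfy $P_G(\mathbf w)\ne0$. From any initial point, an infinite sequence generated by Algorithm 1 converges to a Z-eigenvector $\mathbf y^*$, and the following statements hold.*

1. *If $\lambda^*>0$, which is always the case for connected $G$, there is $\omega\in(0,1)$ such that*
$$\lambda_{c+1}-\lambda^*\le\omega(\lambda_c-\lambda^*)\ \text{ for large }c,\qquad \|\mathbf y_c-\mathbf y^*\|+\|\mathbf g_c\|=O(\omega^{c/2}).$$
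2. *If $G$ is connected, there is a constant $C$ such that*
$$\#\{c:\|\mathbf g_c\|\ge\epsilon\}\le C\log(2/\epsilon)\qquad\text{for all }0<\epsilon\le1.$$
*In this case, $C$ and $\omega$ depend only on $G$, $\mathbf w$ and the parameters of the algorithm, and not on the initial point.*
3. *If $\lambda^*=0$, then $\lambda_c=O(c^{-k/(k-2)})$ and $\|\mathbf y_c-\mathbf y^*\|=O(c^{-1/(k-2)})$.*

*Proof* (1) Let $K$ be the whole sphere if $G$ is connected, and $K=\{\mathbf y\in\mathbb S^{n-2}:f(\mathbf y)\ge\lambda^*\}$ otherwise. This compact set contains the iterates, and $f>0$ on it. By Theorem 1, the Z-eigenvectors in $K$ are nondegenerate, hence finite in number. Let $\Lambda$ be the set of their Z-eigenvalues, so that $\lambda^*\in\Lambda$.

Near each such eigenvector $\bar{\mathbf y}$, Taylor expansion on the sphere gives

$$\|\mathbf g(\mathbf y)\|\ge C_1\|\mathbf y-\bar{\mathbf y}\|,\qquad |f(\mathbf y)-f(\bar{\mathbf y})|\le C_2\|\mathbf y-\bar{\mathbf y}\|^2$$

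with $C_1,C_2>0$. On the rest of $K$, $\|\mathbf g\|$ is bounded away from zero. Hence there is $\kappa\in(0,1/a_1)$ such that

$$\|\mathbf g(\mathbf y)\|^2\ge\kappa\operatorname{dist}(f(\mathbf y),\Lambda)\qquad\text{for all }\mathbf y\in K.\tag{12}$$

For large $c$, we have $\operatorname{dist}(\lambda_c,\Lambda)=\Delta_c$. Lemma 7 applies with $\theta=\frac12$ and $\omega=1-a_1\kappa$. The gradient estimate follows from $a_1\|\mathbf g_c\|^2\le\Delta_c$.

(2) Here $K$, $\Lambda$ and $\kappa$ do not depend on the run. Suppose that $\|\mathbf g_c\|\ge\epsilon$. By (7), the interval $[\lambda_c-a_1\|\mathbf g_c\|^2,\lambda_c]$ lies in $[\lambda_{c+1},\lambda_c]$. For $t$ in the former interval, (12) gives

$$\epsilon^2+\kappa\operatorname{dist}(t,\Lambda)\le(2+a_1\kappa)\|\mathbf g_c\|^2\le3\|\mathbf g_c\|^2 .$$

These intervals have disjoint interiors and lie in $[0,M]$, with $M$ as in the proof of Lemma 1. Therefore

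$$\frac{a_1}3\,\#\{c:\|\mathbf g_c\|\ge\epsilon\}\le\int_0^M\frac{dt}{\epsilon^2+\kappa\operatorname{dist}(t,\Lambda)}\le\frac{2|\Lambda|}\kappa\log\Big(1+\frac{\kappa M}{\epsilon^2}\Big).$$

(3) The form $\mathcal L_C\mathbf y^k$ is a sum of $k$th powers of real linear forms. Let $Z$ be their common kernel, and let $\mathbf u$ be the projection of $\mathbf y\in\mathbb S^{n-2}$ onto $Z^\perp$. Then $f(\mathbf y)=\mathcal L_C\mathbf u^k\ge\mu\|\mathbf u\|^k$ for a fixed $\mu>0$. By (2),

$$\mathbf g(\mathbf y)^T\mathbf u=kf(\mathbf y)(1-\|\mathbf u\|^2).$$

If $f(\mathbf y)$ is small and positive, then $0<\|\mathbf u\|^2\le\frac12$, and so

$$\|\mathbf g(\mathbf y)\|\ge\frac{kf(\mathbf y)}{2\|\mathbf u\|}\ge\frac k2\mu^{1/k}f(\mathbf y)^{1-1/k}.$$

Lemma 7 applies with $\theta=1-1/k$. □

## 6 Examples on hypergraphs with integer weights

In this section, we show that the restriction on the weights in Theorem 2 cannot be dropped. We then give a test that certifies some specific weights.

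**Example 1** Let $G$ be the complete 4-uniform hypergraph on six vertices with unit weights. On $\mathbf 1^\perp$, a symmetric quartic is a combination of $\sum_ix_i^4$ and $\|\mathbf x\|^4$. The form $\sum_e\phi_e$ equals $117/8$ at $(1,-1,0,0,0,0)$ and $135/2$ at $(1,1,1,-1,-1,-1)$. Hence

$$\sum_e\phi_e(\mathbf x)=\frac{171}{32}\sum_ix_i^4+\frac{63}{64}\|\mathbf x\|^4\qquad\text{on }\mathbf 1^\perp .$$

Identify $\mathbf y$ with $\mathbf x=Q\mathbf y$, and consider the great circle arc

$$\mathbf x(t)=\frac{(1+t,\,1+t,\,1+t,\,1-3t,\,-2,\,-2)}{\sqrt{12(1+t^2)}},\qquad \sum_ix_i(t)^4=\frac14+\frac{t^4-2t^3}{3(1+t^2)^2}.$$

By symmetry under permutations of $\{1,2,3\}$ and of $\{5,6\}$, the gradient is tangent to this circle. Thus $\mathbf x(0)$ is a degenerate Z-eigenvector, and $\|\mathbf g\|\asymp t^2$ near it along the circle.

Run Algorithm 1 with $\mathbf p_c=-\mathbf g_c$ and rule (B), starting from a sufficiently small $t_1<0$. The step sizes lie in $[\alpha_{\min},\bar\alpha]$, so $t_{c+1}-t_c\asymp t_c^2$ and $t_c$ stays negative. Consequently $|t_c|\asymp c^{-1}$ and $\lambda_c-\lambda^*\asymp c^{-3}$. The convergence is sublinear, although $G$ is admissible.

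For the test, let $A$ be the Laplacian matrix of the graph in which $\{i,j\}$ has weight $\sum_{e\supset\{i,j\}}w_e$. Let $T(G)$ be a principal minor of $A$ of order $n-1$, which is the weighted number of spanning trees of that graph.

**Proposition 2** *Suppose that $k-1$ is a power of the prime $p$, and that $G$ is connected, with positive integer weights and equal degrees. If $p\nmid nT(G)$, then statements 1 and 2 of Theorem 2 hold for these weights.*

*Proof* The map $\Phi_{\mathbf w}$ is a positive multiple of $F_{\mathbf w}$, and rescaling preserves simplicity. By Lemma 2 and the proof of Theorem 2, it suffices to show that $F_{\mathbf w}$ is simple.

Let $\Pi_e$ be the orthogonal projector onto the vectors supported on $e$ with zero sum. Then $A=k\sum_ew_e\Pi_e$ and $F_{\mathbf w}(\mathbf z)=\sum_ew_e\Pi_e(\Pi_e\mathbf z)^{[q]}$, where $[q]$ denotes the componentwise power. Congruences below refer to the residue field of $|\cdot|_p$.

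Let $F_{\mathbf w}(\mathbf z)=\mathbf z$, so that $\mathbf 1^T\mathbf z=0$. Suppose that $|z_l|_p=\max_i|z_i|_p>1$, and put $\mathbf u=\mathbf z/z_l$. The $q$th power map is additive in the residue field and fixes the entries of $\Pi_e$. Hence

$$A\mathbf u^{[q]}\equiv kF_{\mathbf w}(\mathbf u)=kz_l^{1-q}\mathbf u\equiv\mathbf 0 .$$

Since $p\nmid T(G)$, the kernel of $A$ over the residue field consists of the constant vectors. As $u_l=1$, (9) gives $\mathbf u\equiv\mathbf 1$. This contradicts $\mathbf 1^T\mathbf u=0$ and $p\nmid n$.

Thus $|z_i|_p\le1$ for all $i$. Because $p\mid q$, we get $F_{\mathbf w}'(\mathbf z)\equiv0$, so $F_{\mathbf w}'(\mathbf z)-I$ is invertible. □

**Example 2** For the complete 4-uniform hypergraph with unit weights, $T(G)=\binom{n-2}2^{n-1}n^{n-2}$. Proposition 2 gives linear convergence from every initial point whenever $n\ge4$ and $n\equiv1\pmod3$.

## 7 Conclusion

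For admissible connected hypergraphs with generic weights, all Z-eigenvectors of the compact Laplacian tensor are nondegenerate. The Householder gradient methods of [19] then converge linearly and satisfy a logarithmic iteration bound. As in [19], the limit need not belong to the smallest Z-eigenvalue. We have not estimated how the constants depend on the hypergraph and its weights.

We leave open the hypergraphs that fail (A2) when $k-1$ is not a prime power, the first such order being $k=16$. Lemma 4 does not extend to this order: the vector listing each cube root of unity twice and each fifth root of unity twice has zero sum and is a zero of $\Psi_{16}$.
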